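# What an Equilibrium Reveals: Location Leakage Through Channel Choices in Database Assisted Spectrum Access

Claude

*Autonomous unpublished manuscript*

***Abstract*—Random power perturbation has been proposed to hide IoT devices from signal-strength localization while they learn a correlated equilibrium (CE) of a channel selection game with group utilities. We ask how much the equilibrium itself discloses to an observer who records only channel choices. For $N\ge3$ devices and $M\ge2$ channels, the answer depends on the social ties. If the devices are selfish, one countable codebook contains an exact CE for all gains and noise levels, with relative incentive margin $1/(100N)$. If, in addition, payoff differences have dynamic range at most $R\ge4NM$, the least worst-case leakage is $\Theta(N\log N+N\log\log R)$ bits for fixed $M$ and large $R$. If every device maximizes total throughput, $N\log_2M$ bits suffice. For every other pattern of ties in $[0,1]$, however weak, there is an open set of planar networks in which the CE is unique and, given the other parameters, determines a transmitter's exact position. This holds for each i.i.d. power law bounded away from zero and infinity. Nash equilibria can reveal a position even among selfish devices.**

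***Index Terms*—Spectrum access, location privacy, correlated equilibrium, social group utility.**

## I. Introduction

Devices that share spectrum choose channels according to the interference they experience, and interference depends on distance. Zhang *et al.* [1] studied this setting under a localization attack based on received signal strength (RSS). In their scheme each device randomizes its power, values the throughput of its group as well as its own, and adapts its channel so as to approach the set of correlated equilibria.

Power perturbation leaves the choice of channel visible. The long-run frequencies of these choices satisfy equilibrium conditions whose coefficients depend on the positions of the devices. This raises a question that does not depend on the learning algorithm: *can the devices play an exact equilibrium without the equilibrium giving away where they are?*

One might expect a negative answer whenever no pure equilibrium exists, since a randomizing device is usually indifferent between channels, and indifference is an equation in the distances. We show that selfish devices can always avoid such equations by correlating their choices. Partial altruism can make the equations unavoidable.

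Our contributions, for $N\ge3$ and $M\ge2$, are as follows:

- We prove that every selfish channel selection game has an exact CE in a fixed countable codebook, with relative margin $1/(100N)$ (Theorem 1). The proof uses only that additional interferers never help.
- We determine the order of the least worst-case leakage for selfish games of dynamic range at most $R\ge4NM$, for fixed $M$ and large $R$ (Theorem 2). When $M$ and $\log R$ are $N^{o(1)}$, the leakage is between $\frac12-o(1)$ and $1+o(1)$ times $N(M-1)\log_2N$.
- We classify all social ties in $[0,1]$ (Theorem 3). A countable codebook exists exactly when all ties are $0$ or all are $1$. Otherwise there are planar networks in which an $\varepsilon$-CE locates a transmitter to within $O(\varepsilon)$, given the other parameters and a small disc containing it.

Section II reviews related work and Section III gives the model. Section IV constructs the codebook, Section V bounds the leakage, and Section VI treats localization from equilibria. Section VII concludes.

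## II. Related Work

The closest attack is due to Gao *et al.* [2], who locate a user from the regions in which its channels are available. Our attack works with fixed availability, and its target never changes channel. The social group utility comes from Chen *et al.* [3]. Kearns *et al.* [4] compute approximate CEs under joint differential privacy when each player has little effect on the others. We treat exact equilibria, arbitrarily strong interference, and an observer who sees every action.

Exact CEs can be communicated and computed with resources polynomial in the number of players and the bit length of the payoffs [5], [6]. Those bounds do not cover real-valued gains. For selfish games without payoff ties, our description length is logarithmic in the bit length. Communication and support size for approximate CEs are studied in [7], [8].

Singleton congestion games with weights and player-specific payoffs may lack pure equilibria [9]. Correlation is known to help welfare and fairness in congestion settings [10], [11]. Myerson [12] studied games that admit strict incentives, and Viossat [13] showed that having a unique CE is an open property, so strict CEs are not generic among all games. Anagnostides *et al.* [14] showed that optimistic learning in bimatrix games reaches either an approximate Nash equilibrium or a strict coarse CE. Rudov *et al.* [15] study when correlation improves on a Nash equilibrium, and [16] characterizes the distributions that are strict CEs of some game. We know of no earlier guarantee of strict CEs for all tie-free games with monotone interference.

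Lemma 1 below adapts the method of Dobrushin [17] and Föllmer [18]. Our three-user cycles are versions of Jordan's game [19]. Sign matrices were used for equilibrium lower bounds in [8], [20].

## III. System Model

### A. Basic Setting

There are $N\ge3$ users and $M\ge2$ channels. User $n$ chooses $a_n$ from a nonempty set $\mathcal M_n\subseteq\{1,\dots,M\}$. The powers $P_n$ are i.i.d. in a compact subinterval of $(0,\infty)$, scaled so that $\mathbb EP_n=1$. This includes the truncated exponential perturbation of [1].

If the set $B$ of other users shares channel $i$ with user $n$, its mean throughput is

$$u_n(i,B)=\mathbb E\ln\Big(1+\frac{g^i_{nn}P_n}{\sigma_{n,i}+\sum_{m\in B}g^i_{mn}P_m}\Big),\tag{1}$$

with gains $g^i_{mn}\ge0$ and noise levels $\sigma_{n,i}>0$. An *environment* $\theta$ consists of the sets $\mathcal M_n$, the gains and the noise levels. It is *planar* if $g^i_{mn}=|t_m-r_n|^{-\alpha}$ for transmitter positions $t_m\in\mathbb R^2$, receiver positions $r_n\in\mathbb R^2$, and a fixed $\alpha>1$.

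Let $U_n(\boldsymbol a)$ be the throughput of user $n$ under profile $\boldsymbol a$. Its group utility is

$$S_n=U_n+\sum_{m\ne n}w_{nm}U_m,\qquad w_{nm}\in[0,1].$$

In [1], $w_{nm}=e_n$ if $m$ is in the group of $n$, and $w_{nm}=0$ otherwise. Users are *selfish* if $w\equiv0$. For distinct $i,j\in\mathcal M_n$, put

$$\Delta_n^{ij}(\boldsymbol a_{-n})=S_n(i,\boldsymbol a_{-n})-S_n(j,\boldsymbol a_{-n}).$$

**Definition 1.** *A distribution $\pi$ on $\prod_n\mathcal M_n$ is an $\varepsilon$-CE if $\mathbb E_\pi[\mathbb 1_{\{a_n=i\}}\Delta_n^{ij}]\ge-\varepsilon$ for all $n,i,j$. A CE is a $0$-CE.*

### B. Channel Observation Attack

The adversary observes the channel profile in every slot and measures no signal strengths.

**Definition 2.** *A selection rule assigns to each environment $\theta$ a possibly random CE $\Pi$, measurably. The leakage of a class $\Theta$ of environments is*

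$$\mathcal L(\Theta)=\inf_{\text{rules}}\ \sup_{\text{priors on }\Theta}I(\theta;\Pi),$$

*where $I$ is mutual information in bits.*

**Remarks.** Suppose a trusted database selects $\Pi$ and draws private recommendations from it independently in each slot. Then the entire channel history reveals no more than $\Pi$ does. Conversely, suppose the empirical frequencies of an algorithm approach the set of CEs almost surely, as in regret matching [21]. Their lexicographically least limit point is a selection rule that the adversary can observe. Lower bounds on $\mathcal L$ therefore apply to all such algorithms.

## IV. A Universal Codebook for Selfish Users

### A. Repulsive Recommendations

Let $C(\boldsymbol a)$ count the unordered pairs of users that share a channel, and set $\beta=1/(3N)$. Given weights $\lambda_{n,i}\ge0$, not all zero for any user, define the *repulsive law*

$$\pi_\lambda(\boldsymbol a)\propto e^{-\beta C(\boldsymbol a)}\prod_n\lambda_{n,a_n}.\tag{2}$$

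This is an antiferromagnetic Potts measure with external fields. The codebook $\mathcal C$ consists of the laws (2) with

$$\lambda_{n,i}\in\{0\}\cup\{e^{-k/(60N)}:k=0,1,\dots\},\qquad\max_i\lambda_{n,i}=1.$$

It is countable and depends only on $N$ and $M$.

**Theorem 1.** *(Universal codebook) Let $w\equiv0$, and let the $u_n(i,B)$ be any real functions that are nonincreasing in $B$ under inclusion. There is $\pi\in\mathcal C$, supported in $\prod_n\mathcal M_n$, such that*

$$\mathbb E_\pi\big[\Delta_n^{ij}\mid a_n=i\big]\ \ge\ \frac1{100N}\,\mathbb E_\pi\big[\,|\Delta_n^{ij}|\mid a_n=i\big]\tag{3}$$

*for every $n$, every $i$ with $\pi(a_n=i)>0$, and every $j\in\mathcal M_n\setminus\{i\}$.*

In particular, $\pi$ is a CE. If no payoff difference vanishes, its incentives are strict, so it remains a CE in all nearby environments.

Order the weight arrays of $\mathcal C$ so that their smallest positive entries are nonincreasing. The *codebook rule* selects the first one that gives a CE.

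**Corollary 1.** *Consider a selfish planar network under the codebook rule. Suppose the adversary knows everything except $t_n$, whose prior has a density. Then no function of the infinite channel history equals $t_n$ with positive probability.*

*Proof.* The rule takes countably many values. Given any value of positive probability, $t_n$ still has a density and is independent of the history. ∎

### B. Covariance Estimates

Let $\nu$ be a repulsive law, with the same $\beta$, on the profiles $\boldsymbol b$ of $K=N-1$ users. Its support is a product set. Let $\operatorname{Lip}h$ be the largest change in a function $h$ on this support when one coordinate changes. Write $\operatorname{osc}$ for maximum minus minimum, and $L_i$ for the number of users on channel $i$.

Let $f$ be a nonincreasing function of the set of users on channel $j$. Let $\partial_mf(\boldsymbol b_{-m})\ge0$ be its decrease when user $m$ joins $j$. Define

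$$D_\nu(f)=\sum_m\sum_{\boldsymbol b_{-m}}\frac{xy}{x+y}\,\partial_mf(\boldsymbol b_{-m}),$$

where $x=\nu(\boldsymbol b_{-m},b_m=j)$, $y=\nu(\boldsymbol b_{-m},b_m\ne j)$, and $0/0=0$. The function $xy/(x+y)$ is continuous, nondecreasing and homogeneous of degree one. Hence $D_\nu(f)$ is continuous in $\nu$, and

$$\nu'\ge c\,\nu\ \text{ pointwise}\quad\Longrightarrow\quad D_{\nu'}(f)\ge c\,D_\nu(f).\tag{4}$$

**Lemma 1.** *For every function $h$ and every $i\ne j$:*

*(a) $|\operatorname{Cov}_\nu(f,h)|\le\frac65\operatorname{Lip}(h)\,D_\nu(f)$;*

*(b) $\mathbb E_\nu|f-\mathbb E_\nu f|\le\frac{12}5D_\nu(f)$;*

*(c) $\operatorname{Cov}_\nu(f,L_i-L_j)\ge\frac35D_\nu(f)$.*

*Proof.* Let $\mathbb E_m$ and $\operatorname{Cov}_m$ denote conditioning on $\boldsymbol b_{-m}$, and put $p_{m,k}=\nu(b_m=k\mid\boldsymbol b_{-m})$. Then

$$D_\nu(f)=\sum_m\mathbb E\big[p_{m,j}(1-p_{m,j})\,\partial_mf\big].$$

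If another user changes channel, the conditional log-weights of $b_m$ change by a function of oscillation at most $2\beta$. Interpolate these log-weights linearly. The derivative of a mean along the path is a covariance, which is at most a quarter of the product of the two oscillations. Thus, for any function $\chi$ of one channel,

$$\mathbb E_m\chi(b_m)\ \text{ changes by at most }\ \tfrac\beta2\operatorname{osc}\chi.\tag{5}$$

It follows that $\mathbb E_mh$ changes by at most $(1+\beta/2)\operatorname{Lip}h$ when a user other than $m$ moves. It does not change when $m$ moves. Since $(K-1)\beta/2\le1/6$, the operator $A=K^{-1}\sum_m\mathbb E_m$ satisfies

$$\operatorname{Lip}(Ah)\le\tfrac{K-1}K\big(1+\tfrac\beta2\big)\operatorname{Lip}h\le\big(1-\tfrac5{6K}\big)\operatorname{Lip}h.$$

Since $A$ preserves means, the series $\phi=K^{-1}\sum_{t\ge0}A^t(h-\mathbb Eh)$ converges. It satisfies $\operatorname{Lip}\phi\le\frac65\operatorname{Lip}h$ and $\sum_m(\phi-\mathbb E_m\phi)=h-\mathbb Eh$. Therefore

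$$\operatorname{Cov}(f,h)=\sum_m\mathbb E\operatorname{Cov}_m(f,\phi).$$

Given $\boldsymbol b_{-m}$, the function $f$ is a constant minus $\partial_mf\cdot\mathbb 1_{\{b_m=j\}}$. Hence $|\operatorname{Cov}_m(f,\phi)|\le p_{m,j}(1-p_{m,j})\,\partial_mf\operatorname{Lip}\phi$, which proves (a). Taking $h=\operatorname{sign}(f-\mathbb Ef)$ gives (b).

For (c), let $h=L_i-L_j$. Then

$$h=\sum_m(h-\mathbb E_mh)+\rho,\qquad\rho=\sum_m(p_{m,i}-p_{m,j}).$$

By (5), $\operatorname{Lip}\rho\le(K-1)\beta\le1/3$. Also,

$$\operatorname{Cov}_m(f,h)=\big[p_{m,j}(1-p_{m,j})+p_{m,i}p_{m,j}\big]\partial_mf.$$

Applying (a) to $\rho$ gives $\operatorname{Cov}(f,h)\ge(1-\frac65\cdot\frac13)D_\nu(f)$. ∎

### C. Proof of Theorem 1

Fix a user $n$, and let $f_i=U_n(i,\cdot)$. Under $\pi_\lambda$, the law $\mu^i$ of the other users given $a_n=i$ is the repulsive law with their weights on channel $i$ multiplied by $e^{-\beta}$. This description defines $\mu^i$ even when $\lambda_{n,i}=0$.

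We use two elementary facts about the tilt $\nu_s\propto\nu e^{sh}$, $s\in[0,1]$. First, $\frac d{ds}\mathbb E_{\nu_s}f=\operatorname{Cov}_{\nu_s}(f,h)$. Second, any two of these laws agree pointwise within a factor $e^{\operatorname{osc}h}$. If $h$ is a sum of single-user terms, every $\nu_s$ is repulsive.

*1) A channel is better when it is recommended:* The tilt $h=\beta(L_i-L_j)$ carries $\mu^i$ to $\mu^j$. Its oscillation is at most $2/3$, and $e^{-2/3}>1/2$. By Lemma 1(c) and (4), the derivative of $\mathbb E_{\nu_s}f_j$ is at least $\frac1{10N}\max\{D_{\mu^i}(f_j),D_{\mu^j}(f_j)\}$. Thus

$$\mathbb E_{\mu^j}f_j-\mathbb E_{\mu^i}f_j\ge\frac{D_{\mu^i}(f_j)+D_{\mu^j}(f_j)}{20N}.\tag{6}$$

*2) Choice of weights:* Let each $\lambda_n$ range over the probability simplex on $\mathcal M_n$. Give channel $i$ the score

$$v_{n,i}(\lambda)=\mathbb E_{\mu^i}f_i-\frac{D_{\mu^i}(f_i)}{20N}.$$

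The scores are continuous in $\lambda$. By Kakutani's theorem, there is $\lambda$ such that every $\lambda_n$ is supported on channels of maximal score for user $n$.

Let $\lambda_{n,i}>0$ and $j\in\mathcal M_n\setminus\{i\}$. Write $\Delta=f_i-f_j$ and $D=D_{\mu^i}(f_i)+D_{\mu^i}(f_j)$. By (6), $\mathbb E_{\mu^i}f_j\le v_{n,j}-D_{\mu^i}(f_j)/(20N)$. Since $v_{n,i}\ge v_{n,j}$,

$$\mathbb E_{\mu^i}\Delta\ge\frac D{20N}.\tag{7}$$

Lemma 1(b) now gives

$$\mathbb E_{\mu^i}|\Delta|\le\mathbb E_{\mu^i}\Delta+\tfrac{12}5D\le49N\,\mathbb E_{\mu^i}\Delta.\tag{8}$$

*3) Rounding:* Rescale each user's weights to have maximum $1$, and round each positive weight down to the grid of $\mathcal C$. Supports are unchanged. The new conditional law $\tilde\mu^i$ is a tilt of $\mu^i$ by a sum $h$ of single-user terms, with $\operatorname{Lip}h\le1/(60N)$ and $\operatorname{osc}h\le1/60$. By Lemma 1(a), (4) and (7),

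$$|\mathbb E_{\tilde\mu^i}\Delta-\mathbb E_{\mu^i}\Delta|\le\frac{e^{1/60}}{50N}D\le\frac D{40N}\le\tfrac12\mathbb E_{\mu^i}\Delta.$$

Together with (8), this yields

$$\mathbb E_{\tilde\mu^i}\Delta\ge\frac{\mathbb E_{\mu^i}|\Delta|}{98N}\ge\frac{\mathbb E_{\tilde\mu^i}|\Delta|}{98e^{1/60}N}\ge\frac{\mathbb E_{\tilde\mu^i}|\Delta|}{100N}.\qquad∎$$

## V. Optimal Leakage for Selfish Users

Let $w\equiv0$. Let $\Theta_R$ be the class of environments of *dynamic range* at most $R$, meaning that

$$\max_{\boldsymbol a_{-n}}|\Delta_n^{ij}|\le R\min_{\boldsymbol a_{-n}}|\Delta_n^{ij}|\quad\text{for all }n,i,j.$$

Every environment without payoff ties belongs to some $\Theta_R$. These environments need not be planar.

**Theorem 2.** *(Leakage bounds) For $R\ge4NM$,*

$$\mathcal L(\Theta_R)\le N(M-1)\log_2\big(60N\ln(200N^2MR)+2\big)+N\log_2M,\tag{9}$$

$$\mathcal L(\Theta_R)\ge N(M-1)\log_2\frac{\sqrt N}{1000M},\tag{10}$$

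$$\mathcal L(\Theta_R)\ge\lfloor N/3\rfloor\log_2\big(1+\lfloor\log_5\log_8R\rfloor\big).\tag{11}$$

*The codebook rule satisfies (9) for all $R$ simultaneously.*

For fixed $M$ and large $R$, the leakage therefore has order $N\log N+N\log\log R$. If $M$ and $\log R$ are $N^{o(1)}$, bounds (9) and (10) agree within a factor $2+o(1)$.

### A. Upper Bound

Take $\pi_\lambda$ from Theorem 1, and set to zero all weights below $\tau=1/(200N^2MR)$. The new law is $\pi_\lambda$ conditioned on the event $E$ that no user takes a deleted channel.

Given all the other choices, a user takes a particular deleted channel with probability at most $\tau e^{\beta N}$, by comparison with its channel of weight $1$. For each surviving recommendation $i$, it follows that

$$\pi_\lambda(E^c\mid a_n=i)\le NM\tau e^{1/3}<\frac1{100NR}.$$

By (3),

$$\mathbb E[\Delta_n^{ij}\mathbb 1_E\mid a_n=i]\ge\frac{\min|\Delta_n^{ij}|}{100N}-\frac{\max|\Delta_n^{ij}|}{100NR}\ge0.$$

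The new law is thus a CE. Consequently, the codebook rule only selects arrays whose positive weights are at least $\tau$. Each user has one weight equal to $1$, and each other weight takes at most $Q=60N\ln(1/\tau)+2$ values. The rule has at most $(MQ^{M-1})^N$ outputs, which proves (9). ∎

### B. Lower Bound in the Number of Users

*1) An interference matrix of large determinant:* Let $\mathbf I$ and $\mathbf J$ be the $N\times N$ identity and all-ones matrices. Let $T$ be skew-symmetric, with independent uniform signs above the diagonal.

In the expansion of $\mathbb E\det(\mathbf I+T)$ only involutions survive, and each contributes $1$. Every permutation is a product of two involutions, so there are at least $\sqrt{N!}$ of them. Fix $T$ with $\det(\mathbf I+T)\ge\sqrt{N!}$, and put

$$G=\mathbf J-\mathbf I+T,\qquad H=G+2\mathbf I.$$

The matrix $G$ has zero diagonal and entries in $\{0,2\}$, and $z^\top Gz\ge-|z|^2$. The symmetric part of $(\mathbf I+T)^{-1}$ is positive definite, so

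$$\det H=\det(\mathbf I+T)\big(1+\mathbf 1^\top(\mathbf I+T)^{-1}\mathbf 1\big)\ge(N/e)^{N/2}.\tag{12}$$

*2) The environments:* Let $\mathcal Y$ consist of the $N\times M$ arrays with row sums $1$ and entries at least $1/(2M)$. Use the first $M-1$ columns as coordinates. Then $\mathcal Y$ has dimension $k=N(M-1)$ and volume at least $(2M)^{-k}$.

For $y\in\mathcal Y$ with columns $y_i$, make every channel available and set

$$\zeta_{n,i}=\lfloor-(Gy_i)_n\rfloor+i/M,\qquad\sigma_{n,i}=1+\eta\zeta_{n,i}.$$

Take $g^i_{nn}=1$ and $g^i_{mn}=\eta G_{nm}$ for $m\ne n$. Let $X_i$ be the indicator vector of the users on channel $i$. As $\eta\downarrow0$, uniformly in $y$ and $\boldsymbol a$,

$$U_n(i,\boldsymbol a_{-n})=\mathbb E\ln(1+P_n)-\eta\,\mathbb E\Big[\frac{P_n}{1+P_n}\Big]\big\{(GX_i)_n+\zeta_{n,i}+o(1)\big\}.$$

Without the $o(1)$ term, the expressions in braces for two distinct channels differ by at least $1/M$ and at most $4N-2$. Fix $\eta$ so small that the range is at most $4NM$ and the braces are within $2$ of $(G(X_i-y_i))_n$.

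*3) One CE serves few environments:* Let $\pi$ be a CE for $y$. Put $d_i=\mathbb E_\pi X_i-y_i$ and $h_n=-\min_i(Gd_i)_n$. Since $\sum_id_i=0$, we have $h_n\ge0$. No user gains by always taking one fixed channel, so

$$\sum_i\mathbb E\big[X_{n,i}\,(G(X_i-y_i))_n\big]\le4-h_n.$$

Sum over $n$. The left side becomes

$$\sum_i\mathbb E\big[(X_i-y_i)^\top G(X_i-y_i)\big]+\sum_iy_i^\top Gd_i\ \ge\ -2N+\sum_iy_i^\top Gd_i.$$

Hence $\sum_{n,i}y_{n,i}\big((Gd_i)_n+h_n\big)\le6N$. Each factor $(Gd_i)_n+h_n$ is nonnegative and $y_{n,i}\ge1/(2M)$, so $\sum_nh_n\le12N$. We also have $\sum_i|(Gd_i)_n|\le2Mh_n$ and $\sum_i\|d_i\|_1\le2N$. Therefore

$$\sum_{i<M}\|Hd_i\|_1\le24MN+4N\le52k.$$

An $\ell_1$ ball of radius $52k$ in $\mathbb R^k$ has volume $(104k)^k/k!\le(104e)^k$. By (12), the arrays $y$ for which a given $\pi$ is a CE occupy at most a fraction

$$\big(208e^{3/2}M/\sqrt N\big)^k\le\big(1000M/\sqrt N\big)^k$$

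of $\mathcal Y$. Draw $y$ uniformly. Under any rule, its posterior is supported on such a set, so the relative entropy of the posterior from the prior is at least the right side of (10). Since $I(\theta;\Pi)=I(y;\Pi)$, this proves (10). ∎

### C. Lower Bound in the Dynamic Range

Consider three users in a cycle, each with channels $\{1,2\}$. Each has direct gain $1$ and hears only its predecessor, with gain $1$. Write $x_n=\mathbb 1_{\{a_n=1\}}$. Then $\Delta_n^{12}$ is a positive multiple of $\gamma_n-x_{n-1}$ for some threshold $\gamma_n$.

Let $P_{\max}$ bound the powers, and take $\sigma_{n,1}=2P_{\max}$. The threshold is at most $0$ when $\sigma_{n,2}=P_{\max}$ and at least $1$ when $\sigma_{n,2}=3P_{\max}$. By continuity, any value in $(0,1)$ is attainable.

Choose $\gamma_2=\gamma_3=\gamma\le1/8$ and $\gamma_1=1-\gamma$. The range is less than $1/\gamma$. Three of the CE constraints give

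$$\pi(x_1=x_2=1)\le\gamma,\quad\pi(x_2=x_3=1)\le\gamma,\quad\pi(x_1=x_3=0)\le\gamma,$$

so $\pi(x_2=1)\le3\gamma$. The other three give

$$\pi(x_2=1)\ge\gamma\,\pi(x_3=0)\ge\gamma^2\pi(x_1=1)\ge\gamma^3\pi(x_2=0).$$

Thus $\pi(x_2=1)\in[\gamma^3(1-3\gamma),3\gamma]$. These intervals are disjoint for $\gamma=8^{-5^l}$, $0\le l\le\lfloor\log_5\log_8R\rfloor$.

Take $\lfloor N/3\rfloor$ noninteracting cycles with independent uniform values of $l$, and isolate any remaining users on a single channel. Every CE determines all the values of $l$, which proves (11). ∎

## VI. Localization from Equilibria

### A. Group Utilities

The rate (1) is convex in the interference. Two interferers therefore cost a third user less on the same slot than on separate slots. A device that cares about this third user may want to join an interferer that wants to avoid it. The next theorem shows that such a conflict can be arranged for every pattern of ties except two.

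**Theorem 3.** *(Classification of social ties) Fix $N\ge3$, $M\ge2$, $\alpha>1$, the power law, and ties $w_{nm}\in[0,1]$.*

*(a) If $w\equiv0$ or $w\equiv1$, the codebook $\mathcal C$ contains a CE of every environment. If $w\equiv1$, the leakage is at most $N\log_2M$.*

*(b) Otherwise, after relabeling the users, there are availability sets, an open disc $O$, and a nonempty open set of values of the noise levels and of the positions other than $t_3$, with the following property. For each such value, the planar game has a unique CE for every $t_3\in O$. Moreover, there is a constant $c$ such that, if one distribution is an $\varepsilon$-CE both for $t_3=t\in O$ and for $t_3=t'\in O$, then $|t-t'|\le c\,\varepsilon$.*

In case (b) no countable codebook exists, and the leakage is infinite. An adversary who knows $O$ and the other parameters recovers $t_3$ from any algorithm whose empirical frequencies approach the set of CEs. The two-group ties simulated in [1] fall under (b), although the theorem makes no claim about typical placements.

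*Proof.* For $w\equiv0$, apply Theorem 1. For $w\equiv1$, a profile maximizing total throughput is a pure equilibrium, and the $M^N$ point masses belong to $\mathcal C$. We prove (b) in four steps.

*1) Choice of three users:* Suppose $w_{nl}\le w_{nm}w_{ml}$ for all distinct $n,m,l$. The largest tie is positive and at most its own square, so it equals $1$. If $w_{nl}=1$, the inequality forces every off-diagonal entry in row $n$ and column $l$ to equal $1$. Repeating this observation gives $w\equiv1$, which is excluded.

We may therefore label the users so that $w_{23}>w_{21}w_{13}$. Choose $k_1,k_2>0$ with

$$2k_1>w_{13},\qquad2k_1w_{21}+2k_2<w_{23}.\tag{13}$$

*2) A limiting network:* First let $N=3$. Take $\mathcal M_1=\mathcal M_2=\{1,2\}$ and $\mathcal M_3=\{1\}$, and write $x_n=\mathbb 1_{\{a_n=1\}}$.

Let $Y_n$ be the noise plus interference at receiver $n$. Subtracting the constant $\mathbb E\ln(g_{nn}P_n)$ from $U_n$ changes no incentive and leaves

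$$\tilde U_n=\mathbb E\ln\big(Y_n^{-1}+|t_n-r_n|^\alpha/P_n\big).$$

Because $\alpha>1$, this function is $C^1$ in the positions and noise levels, even at $t_n=r_n$. We work at $t_n=r_n$ and separate these points in step 3.

Place the three links at the vertices of an equilateral triangle of side $1$. For large $s$ and $\xi\in[-1,1]^2$, set

$$\sigma_{3,1}=s,\qquad\sigma_{n,1}=s^2/k_n,\qquad\sigma_{n,2}=e^{\xi_n}s^2/k_n\quad(n=1,2).$$

Up to additive constants, for $n=1,2$,

$$\tilde U_n=\xi_nx_n-\frac{k_n}{s^2}\Big[x_1x_2+e^{-\xi_n}(1-x_1)(1-x_2)+g_{3n}x_n\Big]+O(s^{-4}),$$

and

$$\tilde U_3=-\Big(\frac1s-\frac{\mathbb EP_1^2}{2s^2}\Big)(x_1+x_2)+\frac{x_1x_2}{s^2}+O(s^{-3}).$$

The first remainder has $t_3$-gradient $O(s^{-4})$. The $t_3$-gradient of $\tilde U_3$ is zero at $t_3=r_3$.

For $n=1,2$, let $F_n(q)$ be the mean of $\Delta_n^{12}$ when the other of these two users takes channel 1 with probability $q$. It is affine in $q$, and $F_n(\frac12)=\xi_n+O(1/s)$ uniformly in $\xi$. Apply Brouwer's theorem to $\xi\mapsto\xi-(F_1(\frac12),F_2(\frac12))$. This gives $\xi=O(1/s)$ with $F_1(\frac12)=F_2(\frac12)=0$.

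With this choice, the expansions and (13) give, as $s\to\infty$,

$$s^2F_1'\to w_{13}-2k_1-2w_{12}k_2<0,\qquad s^2F_2'\to w_{23}-2w_{21}k_1-2k_2>0,$$

$$s^2\nabla_{t_3}F_n(\tfrac12)\to\alpha k_n(t_3-r_n)\qquad(n=1,2).$$

The last two vectors are linearly independent. Fix a large $s$. Then

$$\Delta_1^{12}=-c_1(x_2-q_2),\qquad\Delta_2^{12}=c_2(x_1-q_1),\qquad c_1,c_2>0,\tag{14}$$

where $q=(q_1,q_2)$ is a $C^1$ function of the parameters. At the constructed point, $q=(\frac12,\frac12)$ and its Jacobian in $t_3$ is invertible.

*3) An open set of networks:* If $N>3$, restrict the other users to channel 1 and move their links, of fixed length, far away. Their contributions to $F_1$, $F_2$ and the $t_3$-gradients tend to zero.

By continuity, there are a disc $O$ and a neighborhood of the other parameters on which (14) holds with $c_1,c_2$ bounded away from zero and $q\in[\frac14,\frac34]^2$. We choose them small enough that the Jacobian stays close to a fixed invertible matrix. Then, for some $c_0>0$,

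$$|q(t)-q(t')|\ge c_0|t-t'|\qquad(t,t'\in O).\tag{15}$$

Pass to smaller open sets on which $t_n\ne r_n$ for all $n$.

*4) Every equilibrium reveals $q$:* By (14), an $\varepsilon$-CE satisfies $\mathbb EZ_l\ge-O(\varepsilon)$ for

$$Z_1=-x_1(x_2-q_2),\qquad Z_2=(1-x_1)(x_2-q_2),$$

$$Z_3=x_2(x_1-q_1),\qquad Z_4=-(1-x_2)(x_1-q_1).$$

These variables obey the identity

$$(1-q_1)Z_1+q_1Z_2=-(x_1-q_1)(x_2-q_2)=-(1-q_2)Z_3-q_2Z_4.$$

A combination of the four with coefficients at least $1/4$ thus vanishes, and so $|\mathbb EZ_l|=O(\varepsilon)$ for each $l$. Since $x_1-q_1=Z_3-Z_4$ and $x_2-q_2=Z_2-Z_1$, we obtain $|\mathbb Ex_n-q_n|=O(\varepsilon)$. Now (15) gives the localization bound.

If $\varepsilon=0$, the identity also gives $\operatorname{Cov}(x_1,x_2)=0$. The only CE is then the product law with marginals $q$. ∎

### B. Nash Equilibria

Correlation is essential to Theorem 1.

**Proposition 1.** *There are a selfish planar network with four users and two channels, and an open disc $O$, such that distinct positions $t_4\in O$ give disjoint sets of Nash equilibria.*

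*Proof.* Users 1, 2, 3, indexed cyclically, may use both channels. User 4 may use only channel 1. Choose distinct positions with $g_{n-1,n}>g_{n+1,n}$ for $n\le3$, and a further point $t^*$ not collinear with $r_1,r_2$.

Put $g_n^*=|t^*-r_n|^{-\alpha}$, $\sigma_{n,1}=s$ and $\sigma_{n,2}=s+g_n^*$. Write $z_n=2x_n-1$. As $s\to\infty$,

$$s^2\Delta_n^{12}/g_{nn}\ \to\ g_n^*-g_{4n}-g_{n-1,n}z_{n-1}-g_{n+1,n}z_{n+1},$$

in $C^1$ as a function of $t_4$ near $t^*$. Fix a small disc $O$ around $t^*$ and then a large $s$.

If user $n-1$ plays a pure channel, the unique best reply of user $n$ is the other channel. This is impossible around a cycle of length three. Hence all three users randomize in every Nash equilibrium, and $\mathbb E\Delta_1^{12}=\mathbb E\Delta_2^{12}=0$.

For each fixed mixed profile, the scaled Jacobian of these two expressions is uniformly close on $O$ to that of $-(g_{41},g_{42})$ at $t^*$. The latter is invertible. The two equations therefore have at most one solution $t_4\in O$. ∎

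## VII. Conclusion

We studied the location information carried by equilibrium channel choices. Selfish devices always have an exact CE in a fixed countable codebook, and for fixed $M$ and large dynamic range we determined the order of its optimal leakage. Any ties in $[0,1]$ other than complete selfishness or complete altruism admit planar networks in which the unique CE exposes a transmitter, despite power perturbation.

The positive results concern channel observations only, and they assume a trusted database that knows the environment. Two problems remain open: reaching the codebook with an efficient distributed algorithm, and closing the factor of two between (9) and (10).
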